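\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tp}{top}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sds}{\mathcal{S}_{d,s}}
\newcommand{\Nn}{N_{\mathrm{near}}}
\newcommand{\Nf}{N_{\mathrm{far}}}
\newcommand{\Nc}{N_{\mathrm{cap}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The exact price of dependence for best subset selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, including the leading constant, how many samples best subset selection (BSS) needs to recover $s$ of $d$ variables under the worst Gaussian design whose conditional covariances are bounded below. The answer is the larger of two explicit terms. The first comes from models close to the truth, and dependence does not increase it at all. The second comes from models disjoint from the truth, and dependence inflates it by a factor of up to four. The competition between them produces a phase transition. For weak signals and $s=d^{\theta+o(1)}$, BSS attains the minimax constant if and only if $\theta\ge 9/25$. When the total signal-to-noise ratio diverges, it attains the minimax constant for every $\theta<1$. No upper bound on eigenvalues or coefficients is assumed.
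\end{abstract}

\section{Introduction}
Best subset selection returns the model of a given size with the smallest residual sum of squares. It is the usual benchmark for variable selection, largely because it tolerates correlations that defeat convex methods. We study it in the Gaussian linear model
\begin{align}\label{eq:lm}
Y=X^\top\beta+\epsilon,\qquad X\sim\N(0,\Sigma),\qquad \epsilon\sim\N(0,\sigma^2),
\end{align}
where $\beta\in\R^d$ has $s$ nonzero entries, each of magnitude at least $\beta_{\min}$.

Suppose that the covariance of any $s$ covariates, given any $s$ others, has smallest eigenvalue at least $\omega$. Put $\nu=\omega\beta_{\min}^2/\sigma^2$. Wainwright \cite{W09} proved that BSS succeeds with a sample size of order $(\log d)/\nu\vee\log\binom{d-s}{s}$. Gao and Aragam \cite{GA25} proved that this is minimax optimal over the class, up to constants and a factor $\log s$.

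At that resolution, dependence has no visible effect beyond the value of $\omega$. Indeed, the equicorrelated ensemble behind the lower bound of \cite{GA25} has the same pairwise divergences as the independent design $\omega I_d$. This suggests a question. \emph{Once $\omega$ is fixed, can dependence hurt BSS at all, and if so by exactly how much?} The standard union bound cannot answer it, because that bound pairs every wrong model with its own worst covariance. We have to find out which of these worst cases can occur together in one $\Sigma$.

\subsection{Contributions}
\begin{itemize}
\item We prove that the worst-case error of BSS drops from one to zero at
\begin{align}\label{eq:main}
n-s\sim\max\bigg\{\frac{(\sqrt{2\log d}+\sqrt{2\log s})^2}{\nu},\ \frac{s\log(d/s)}{J(s\nu)}\bigg\},
\qquad J(x):=\int_0^x\frac{dy}{4+2\sqrt{4+y^2}}.
\end{align}
This holds for every sparsity exponent $\theta<1$ and every bounded sequence $\nu$.
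\item We show that \eqref{eq:main} is the exact minimax threshold when the first term is the larger one, and also when $s\nu\to\infty$. It is always within a factor four of the minimax lower bound, which removes the factor $\log s$ left in \cite{GA25}.
\item For $s\nu\to0$ we show that BSS attains the minimax constant exactly when $\theta\ge9/25$. Below this exponent another estimator needs strictly fewer samples than BSS or any information criterion.
\end{itemize}

\subsection{Related work}
Leading constants have mainly been studied without dependence. The quantity $\sqrt{2\log d}+\sqrt{2\log s}$ is the exact recovery boundary for orthogonal designs \cite{GJWY12,BNST18}. For independent Gaussian covariates, necessary conditions appear in \cite{FRG09,WWR10} and sufficient conditions in \cite{R11,NT20}. Sharp thresholds for structured coefficients appear in \cite{SC17,RXZ19}. The closest sharp result on BSS is due to Roy, Tewari and Zhu \cite{RTZ22}. They show that it attains the optimal constant when $\Sigma=I_d$, the signal is weak, and $s$ is at most a small multiple of $\log d$. Our results show that dependence can make BSS need four times as many samples at those sparsities.

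For general designs, the guarantees in \cite{W09,GZF20,RTZ23,GA25} are not sharp in the constant. Two earlier results show that BSS can be improved, in senses different from ours. Ji and Jin \cite{JJ12} prove that $\ell_0$ penalization misses the optimal phase diagram for certain tridiagonal designs. Gao, Tai and Aragam \cite{GTA23} improve on BSS in structural equation models, where a different eigenvalue governs the problem. Neither determines the worst-case threshold over the class above. Our hard design resembles Example~1 of \cite{GTA23}, in that the null variables are noisy children of the true ones.

The proofs use Maurey's empirical method \cite{P81}, a fingerprint argument in the spirit of \cite{KW82}, and a second moment bound strengthened by concentration as in \cite{F90}. Second moment bounds for fitting pure noise by sparse sums were developed in \cite{GZ17}.

\subsection{Notation}
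Let $\Sds$ be the family of $s$-subsets of $[d]$. We also write $(X,Y)$ for the data from $n$ independent observations, and $\epsilon$ for the noise vector. The projection onto the span of the columns $X_T$ is $\Pi_T$, and $\Pi_T^\perp=I-\Pi_T$. Likewise $\Pi_V$ projects onto a subspace $V$. We put $R_T=\|\Pi_T^\perp Y\|^2$, and $\|q\|_Q^2=q^\top Qq$ for $Q\succeq0$. ``With high probability'' means with probability tending to one, uniformly over the class in question.

\section{Preliminaries}
We use the parameter spaces of \cite{GA25}:
\begin{align*}
\Theta_{d,s}(\beta_{\min})&=\Big\{\beta:\|\beta\|_0=s,\ \min_{j\in\supp(\beta)}|\beta_j|\ge\beta_{\min}\Big\},\\
\Omega_{d,s}(\omega)&=\Big\{\Sigma\succ0:\lambda_{\min}(\Sigma_{S\setminus T\mid T})\ge\omega\text{ for all distinct }S,T\in\Sds\Big\}.
\end{align*}
Here $\Sigma_{A\mid T}$ is the conditional covariance of $X_A$ given $X_T$. Let $\M$ be the corresponding class of models \eqref{eq:lm}, with $\epsilon$ independent of $X$. Write $S_*=\supp(\beta)$. BSS is $\widehat S^{\mathrm{BSS}}=\arg\min_{T\in\Sds}R_T$. Other estimators may be randomized. Throughout, $n>s$ and
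\begin{align*}
d\to\infty,\qquad \frac{\log s}{\log d}\to\theta\in[0,1),\qquad \nu=O(1).
\end{align*}
The tolerance $\alpha\in(0,1)$ is fixed and arbitrary. With $H=s\log(d/s)$, define
\begin{align*}
\Nn=\frac{(\sqrt{2\log d}+\sqrt{2\log s})^2}{\nu},\qquad
\Nf=\frac{H}{J(s\nu)},\qquad
\Nc=\frac{2H}{\log(1+s\nu)}.
\end{align*}
All three tend to infinity.

The function $J$ is increasing and concave, with $J(0)=0$. Bounding its integrand gives
\begin{align}\label{eq:Jbounds}
\tfrac12\log(1+x/4)\le J(x)\le \tfrac x8\wedge\tfrac12\log(1+x),
\qquad\text{so}\qquad \Nc\le\Nf\le4\Nc.
\end{align}
The ratio $\Nf/\Nc$ tends to $4$ if $s\nu\to0$ and to $1$ if $s\nu\to\infty$. For $x>0$ let $v=v(x)\in(0,1)$ solve $v^2+xv=1$. The substitution $x=2\sinh\phi$, $v=e^{-\phi}$ gives
\begin{align}\label{eq:Jforms}
J(x)=\frac12\Big(\log\frac1v-\frac{1-v}{1+v}\Big)=\frac{(1-v)^2}{2x}+D(v),
\qquad D(v):=\frac{v-1-\log v}{2}.
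\end{align}

\section{Exact sample complexity of best subset selection}
We begin with a bound for a single competitor.

\begin{lemma}\label{lem:pair}
For a model in $\M$, let $T\in\Sds$ have $|S_*\setminus T|=k\ge1$. For every $\zeta\in(0,1)$,
\begin{align}
\prob\big(R_T\le R_{S_*},\ \|\epsilon\|^2\le(1+\zeta)n\sigma^2\big)&\le \exp\big(2s-(1-\zeta)(n-s)J(k\nu)\big),\label{eq:pair1}\\
\prob(R_T\le R_{S_*})&\le 2^{k/2}(1+k\nu/4)^{-(n-s)/2}.\label{eq:pair2}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:pair}. Summing \eqref{eq:pair1} over competitors with $k\asymp s$ produces $\Nf$. For small $k$ and small $\nu$, summing \eqref{eq:pair2} asks for about $8\log(sd)/\nu$ samples, which is at least twice $\Nn$. The next lemma removes this loss. It concerns a fixed design and is the main step of the paper.

\begin{lemma}\label{lem:near}
For every $\alpha\in(0,1)$ there is an integer $L$ with the following property. Let $Y=X\beta+\epsilon$, where $X$ is fixed, $\epsilon\sim\N(0,I_n)$ and $|S_*|=s$. Suppose that, for some integer $k_0\ge1$,
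\begin{align}\label{eq:design}
\|Xz\|\ge\|z_{S_*}\|\quad\text{whenever $z$ has at most $Lk_0$ nonzero entries outside $S_*$,}
\end{align}
and that $\min_{j\in S_*}|\beta_j|\ge(1+\alpha)\sqrt{2\log d}+\sqrt{2\log s}$. Then with high probability $R_T>R_{S_*}$ for all $T\in\Sds$ with $1\le|S_*\setminus T|\le k_0$.
\end{lemma}

The proof is in Appendix~\ref{app:near}. It uses the fact that \eqref{eq:design} constrains \emph{averages} of $L$ nearby competitors, as well as each one separately. By duality, a single direction then separates the truth from all nearby competitors that omit a given set of true variables. A counting argument shows that each set of added variables interacts with few of these directions. Together the two lemmas give the upper bound, proved in Appendix~\ref{app:ub}.

\begin{theorem}\label{thm:ub}
If $n-s\ge(1+\alpha)(\Nn\vee\Nf)$, then $\sup_{\M}\prob(\widehat S^{\mathrm{BSS}}\ne S_*)\to0$.
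\end{theorem}

We turn to lower bounds. The first applies to every estimator and uses the independent design. It is a strong-converse form of familiar bounds \cite{FRG09,WWR10,SC17,NT20}. Appendix~\ref{app:lball} gives a short proof.

\begin{theorem}\label{thm:lball}
If $n-s\le(1-\alpha)(\Nn\vee\Nc)$, then
\[
\inf_{\widehat S}\sup_{\beta\in\Theta_{d,s}(\beta_{\min})}\prob_{\beta,\omega I_d,\sigma^2}(\widehat S\ne S_*)\to1.
\]
\end{theorem}

Dependence accounts for the remaining interval from $\Nc$ to $\Nf$. The averaging argument does not apply to competitors that use $s$ null variables each, and such competitors can surround the truth. Take independent $\N(0,\omega)$ variables $Z_i,W_j$, and set
\begin{align}\label{eq:star}
X_i=gZ_i\quad(i\in S_*),\qquad
X_j=g\Big(\sqrt{1+\zeta}\,W_j+\frac1s\sum_{i\in S_*}X_i\Big)\quad(j\notin S_*),
\end{align}
where $\zeta$ is a small constant and $g$ a large one. Each null variable is a weak proxy for the signal, and any $s$ of them form a competitor at almost the smallest distance the class allows.

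\begin{theorem}\label{thm:lb}
If $n-s\le(1-\alpha)(\Nn\vee\Nf)$, then $\sup_{\M}\prob(\widehat S^{\mathrm{BSS}}\ne S_*)\to1$.
\end{theorem}

The proof is in Appendix~\ref{app:lb}. Theorems~\ref{thm:ub} and~\ref{thm:lb} establish \eqref{eq:main}.

\begin{remark}\label{rmk:cond}
The hard designs are well conditioned on sparse vectors. The proof shows that every principal submatrix of order $2s$ has its spectrum in $[\omega,C\omega]$, with $C$ independent of $d$. Thus \eqref{eq:main} is also the exact worst-case threshold under the usual lower bound $\omega$ on the $2s$-sparse eigenvalue.
\end{remark}

\section{Optimality of the constant}
Call BSS \emph{sharply optimal} if, for every $\alpha$, no estimator has vanishing worst-case error over $\M$ when $n-s\le(1-\alpha)(\Nn\vee\Nf)$.

\begin{corollary}\label{cor:opt}
BSS is sharply optimal if $s\nu\to\infty$. It is also sharply optimal if $s\nu\to\kappa\in[0,\infty)$ and
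\[
\theta\ge\theta_\kappa:=\Big(\frac{\kappa-2J(\kappa)}{\kappa+2J(\kappa)}\Big)^2,\qquad\text{where }\theta_0:=\lim_{\kappa\downarrow0}\theta_\kappa=\frac9{25}.
\]
In every case its threshold is at most four times the lower bound of Theorem~\ref{thm:lball}.
\end{corollary}
\begin{proof}
If $s\nu\to\infty$ then $\Nf\sim\Nc$. If $s\nu\to\kappa<\infty$ then
\begin{align}\label{eq:ratio}
\frac{\Nn}{\Nf}\to\frac{2J(\kappa)}{\kappa}\cdot\frac{1+\sqrt\theta}{1-\sqrt\theta},
\end{align}
where $2J(\kappa)/\kappa$ is read as $1/4$ at $\kappa=0$. This limit is at least one exactly when $\theta\ge\theta_\kappa$. Now apply Theorem~\ref{thm:lball} and \eqref{eq:Jbounds}.
\end{proof}

For weak signals the condition $\theta\ge9/25$ is also necessary. To show this we discard distant models by a collection of tests, and then run BSS near a surviving model.

\begin{theorem}\label{thm:better}
Suppose $s\nu\to0$. There is an estimator, using $s,\sigma,\beta_{\min},\alpha$ but not $\Sigma$, whose worst-case error over $\M$ vanishes when $n-s\ge(1+\alpha)(\Nn\vee\frac12\Nf)$. Consequently BSS is sharply optimal if and only if $\theta\ge9/25$.
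\end{theorem}

The estimator is constructed in Appendix~\ref{app:better}. The last sentence follows from \eqref{eq:ratio} and Corollary~\ref{cor:opt}. In units of $2(\log d)/\nu$, the weak-signal thresholds are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Sparsity exponent & BSS & Minimax\\
\hline
$0\le\theta<1/9$ & $4(1-\theta)$ & between $(1+\sqrt\theta)^2$ and $2(1-\theta)$\\
$1/9\le\theta<9/25$ & $4(1-\theta)$ & $(1+\sqrt\theta)^2$\\
$9/25\le\theta<1$ & $(1+\sqrt\theta)^2$ & $(1+\sqrt\theta)^2$\\
\hline
\end{tabular}
\end{center}

\begin{remark}
Theorem~\ref{thm:lb} produces a wrong model of the correct size with a smaller residual. It therefore applies to every criterion that is strictly increasing in $R_T$ at fixed $|T|$. This includes AIC, BIC and the penalized estimator of \cite{GA25}, however they are tuned.
\end{remark}

\section{Conclusion}
At a fixed value of $\omega$, dependence raises the worst-case sample complexity of BSS only through models that miss a constant fraction of the true variables. Its exact effect is to replace $\frac12\log(1+s\nu)$ by $J(s\nu)$. This determines the threshold of BSS throughout the regime considered. The minimax constant itself remains undetermined in two ranges: $\theta<1/9$ with $s\nu\to0$, and $\theta<\theta_\kappa$ with $s\nu\to\kappa\in(0,\infty)$.

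\appendix
\bigskip\noindent
In the proofs we write $S=S_*$, $m=n-s$, $a=\sqrt{2\log d}$ and $b=\sqrt{2\log s}$. We rescale so that $\sigma=\omega=1$ and $\beta_{\min}=\sqrt\nu$. By passing to subsequences we may assume that $s\nu\to\kappa\in[0,\infty]$.

\section{Proof of Lemma~\ref{lem:pair}}\label{app:pair}
Let $\Delta=\beta_{S\setminus T}^\top\Sigma_{S\setminus T\mid T}\beta_{S\setminus T}\ge k\nu$. Regressing $X_{S\setminus T}$ on $X_T$ gives $\Pi_T^\perp Y=\Pi_T^\perp(\sqrt\Delta W+\epsilon)$, where $W\sim\N(0,I_n)$ is independent of $(X_T,\epsilon)$. Hence for $u>0$,
\begin{align}\label{eq:laplace}
\E\big[e^{-uR_T/2}\mid X_T,\epsilon\big]=(1+u\Delta)^{-m/2}\exp\Big(-\frac{u\|\Pi_T^\perp\epsilon\|^2}{2(1+u\Delta)}\Big).
\end{align}

Take $v=v(\Delta)$, $u=1/(1+v)$ and $r=(1-v)/(1+v)$. Then $1+u\Delta=1/v$ and $uv\le1/2$. Since $R_S\le\|\epsilon\|^2$, Markov's inequality gives
\[
\prob(R_T\le R_S\mid X_T,\epsilon)\le v^{m/2}\exp\big(\tfrac r2\|\epsilon\|^2+\tfrac14\|\Pi_T\epsilon\|^2\big).
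\]
By \eqref{eq:Jforms}, $v^{m/2}=e^{-mJ(\Delta)-rm/2}$. Also $\log(1/v)\ge2r$, so $r\le 2J(\Delta)\wedge1$. On the event $\|\epsilon\|^2\le(1+\zeta)n$, the right side is therefore at most
\[
\exp\big(-(1-\zeta)mJ(\Delta)+s+\tfrac14\|\Pi_T\epsilon\|^2\big).
\]
As $\E e^{\|\Pi_T\epsilon\|^2/4}=2^{s/2}$, this proves \eqref{eq:pair1}.

Next, $R_S\le\|\Pi_{S\cap T}^\perp\epsilon\|^2$, which is the sum of $\|\Pi_T^\perp\epsilon\|^2\sim\chi_m^2$ and an independent $\chi^2_k$. Using \eqref{eq:laplace} with $u=1/2$,
\[
\prob(R_T\le R_S)\le2^{k/2}(1+\Delta/2)^{-m/2}\Big(1-\frac{\Delta/4}{1+\Delta/2}\Big)^{-m/2}=2^{k/2}(1+\Delta/4)^{-m/2}.
\]
This proves \eqref{eq:pair2}.\qed

\section{Proof of Lemma~\ref{lem:near}}\label{app:near}
Choose $L$ so that $\delta:=L^{-1/2}<\alpha/22$. By \eqref{eq:design}, the matrix $K=(X_S^\top X_S)^{-1}$ exists, and $Q=I-K$ satisfies $0\preceq Q\preceq I$. For $c\in\R^{S^c}$, decompose
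\[
X_{S^c}c=X_Su(c)+w(c),\qquad w(c)\perp\spn X_S.
\]

\paragraph{Step 1: the design condition.}
Let $c$ be $Lk_0$-sparse, $q\in\R^S$ and $t\in\R$. Apply \eqref{eq:design} with $z_S=Kq+tu(c)$ and $z_{S^c}=-tc$:
\[
\|q\|_K^2+t^2\|w(c)\|^2\ge\|z_S\|^2\ge2\ip q{z_S}-\|q\|^2=2\|q\|_K^2+2t\ip q{u(c)}-\|q\|^2.
\]
So $t^2\|w(c)\|^2-2t\ip q{u(c)}+\|q\|_Q^2\ge0$ for all $t$. Therefore
\begin{align}\label{eq:cs}
|\ip q{u(c)}|\le\|q\|_Q\|w(c)\|,\qquad\text{and in particular}\qquad\|u(c)\|\le\|w(c)\|.
\end{align}

\paragraph{Step 2: a separating direction.}
We claim that for each $q$ there is $h(q)\perp\spn X_S$ with $\|h(q)\|\le\|q\|_Q$ and
\begin{align}\label{eq:dual}
\ip q{u(c)}\le\ip{h(q)}{w(c)}+\delta\|q\|\|w(c)\|\qquad\text{for all $k_0$-sparse }c.
\end{align}
The set $\mathcal P=\{(u(c),w(c)):\|c\|_0\le k_0,\ \|w(c)\|\le1\}$ is compact by \eqref{eq:cs}. A point $(\bar u,\bar w)$ of its convex hull is the mean of a distribution on $\mathcal P$. The average of $L$ independent draws from this distribution equals $(u(c),w(c))$ for an $Lk_0$-sparse $c$, and $\E\|w(c)-\bar w\|\le\delta$. Taking expectations in \eqref{eq:cs} gives $\ip q{\bar u}\le\|q\|_Q(\|\bar w\|+\delta)$. Thus
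\[
\max_{(\bar u,\bar w)\in\operatorname{conv}\mathcal P}\ \min_{h\perp\spn X_S,\ \|h\|\le\|q\|_Q}\ \big\{\ip q{\bar u}-\ip h{\bar w}\big\}\le\delta\|q\|.
\]
The bilinear minimax theorem and homogeneity give \eqref{eq:dual}. Fix one choice of $h(q)$ for each $q$.

\paragraph{Step 3: few directions suffice.}
Fix $k\le k_0$. For $A\subseteq S$, let $q_A$ equal $\operatorname{sign}(\beta)$ on $A$ and zero elsewhere. For $x\in\R^S$, let $\tp(x)$ index the $Lk\wedge s$ entries of largest magnitude, with ties broken by index. All other entries have magnitude at most $\|x\|/\sqrt{Lk}$.

For each $k$-set $B\subseteq S^c$, fix a $\delta$-net of the unit ball of the subspace $u(\R^B)$, with at most $(3/\delta)^k$ points. Given a net point $x$ and a $k$-set $A\subseteq S$, define
\[
A_0=A\cap\tp(x),\qquad A_{j+1}=A_j\cup\big(A\cap\tp(Qq_{A_j})\big).
\]
Let $A'=A_j$ for the first $j$ with $|A_{j+1}\setminus A_j|\le k/L$. Then $j<L$. Each step selects a subset of at most $Lk$ indices that are determined by the preceding steps. Hence, for fixed $(B,x)$, the set $A'$ takes at most $L2^{L^2k}$ values as $A$ varies.

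Put $q=q_A$, $q'=q_{A'}$ and $h=h(q')$. Since $A\setminus A'$ avoids $\tp(x)$, we have $|\ip{q-q'}x|\le\delta\sqrt k$. Since it meets $\tp(Qq')$ in at most $k/L$ indices,
\[
|\ip{q-q'}{Qq'}|\le\big(\sqrt{k/L}+k/\sqrt{Lk}\big)\|Qq'\|\le2\delta k.
\]
It follows that $\|q'\|_Q^2\le\|q\|_Q^2+4\delta k$. As $K+Q=I$,
\begin{align}\label{eq:var}
\|q\|_K^2+\|h\|^2\le(1+4\delta)k.
\end{align}
For $c$ supported on $B$, choose the net point $x$ so that $\|u(c)-\|w(c)\|x\|\le\delta\|w(c)\|$. Then $\ip{q-q'}{u(c)}\le2\delta\sqrt k\|w(c)\|$. Applying \eqref{eq:dual} to $q'$ gives
\begin{align}\label{eq:sep}
\ip q{u(c)}\le\ip h{w(c)}+3\delta\sqrt k\|w(c)\|.
\end{align}

\paragraph{Step 4: the noise.}
The families constructed above do not depend on $\epsilon$. Put $\xi=KX_S^\top\epsilon$ and $G=\ip q\xi-\ip h\epsilon$. By \eqref{eq:var}, $G$ is a centered Gaussian with variance at most $(1+4\delta)k$. It is indexed by $(A,A')$, which takes at most $(2s)^k$ values. So, outside an event of probability $\sum_{k\ge1}2(2d^{-\delta^2})^k=o(1)$, all these variables satisfy
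\begin{align}\label{eq:G}
|G|\le\sqrt{1+4\delta}\,k(b+\delta a)\le k(b+5\delta a).
\end{align}
The subspace $V=w(\R^B)+\R h$ has dimension at most $k+1$. By Step 3 it takes at most $(C_Ld)^k$ values, where $C_L$ depends only on $L$. In particular this count has no factor $s^k$. By Lemma~\ref{lem:gauss}, for large $d$ and outside an event of probability $\sum_{k\ge1}(C_Ld^{-\delta})^k=o(1)$, all these subspaces satisfy
\begin{align}\label{eq:V}
\|\Pi_V\epsilon\|\le\sqrt{k+1}+(1+\delta/2)a\sqrt k\le(1+\delta)a\sqrt k.
\end{align}

\paragraph{Step 5: comparing residuals.}
Let $T=(S\setminus A)\cup B$ with $|A|=|B|=k$. Write its least squares fit as $X_S\gamma+X_{S^c}c$, with $\gamma_A=0$ and $c$ supported on $B$. Put $u=u(c)$ and $w=w(c)$, and take $q,h$ as in \eqref{eq:sep}. Then
\[
R_T-R_S=\|X_S(\beta+\xi-\gamma-u)\|^2+\|w\|^2-2\ip w\epsilon.
\]
For every $z\in\R^S$ we have $\|X_Sz\|^2\ge2a\ip qz-a^2\|q\|_K^2$. Use this with $\ip q\gamma=0$ and \eqref{eq:sep}, and set $y=w-ah\in V$:
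\[
R_T-R_S\ge2a\ip q\beta+2aG-a^2(\|q\|_K^2+\|h\|^2)+\|y\|^2-2\ip y\epsilon-6a\delta\sqrt k\|w\|.
\]
Since $\|w\|\le\|y\|+a\sqrt k$, \eqref{eq:V} shows that the last three terms sum to at least
\[
\|y\|^2-2(1+4\delta)a\sqrt k\|y\|-6\delta a^2k\ge-(1+30\delta)a^2k.
\]
Finally, $\ip q\beta\ge k((1+\alpha)a+b)$. With \eqref{eq:var} and \eqref{eq:G} we obtain
\[
R_T-R_S\ge(2\alpha-44\delta)a^2k>0.
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:ub}}\label{app:ub}
We first transfer Lemma~\ref{lem:near} to random designs.

\begin{lemma}\label{lem:nearrandom}
Suppose $\kappa<\infty$ and $n\ge(1+\alpha)\Nn$. There is $\eta=\eta(\alpha,\kappa)>0$ such that, with high probability over $\M$, $R_T>R_S$ for all $T\in\Sds$ with $1\le|S\setminus T|\le\eta s$.
\end{lemma}
\begin{proof}
Take $L$ from Lemma~\ref{lem:near} with tolerance $\alpha/4$. Choose $\zeta>0$ with $(1-\zeta)\sqrt{1+\alpha}\ge1+\alpha/4$. Let $\eta\le1/L$ and $k_0=\lfloor\eta s\rfloor$. We may assume $k_0\ge1$.

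Let $B\subseteq S^c$ have size $Lk_0\le s$. Extending $B$ to an $s$-set disjoint from $S$ shows that $z^\top\Sigma z\ge\|z_S\|^2$ for all $z$ supported on $S\cup B$. Apply Lemma~\ref{lem:gauss} to the whitened columns $X_{S\cup B}$ and take a union bound over $B$. With probability at least $1-d^{-Lk_0}$, all such $z$ satisfy
\[
\|Xz\|\ge\big(\sqrt n-\sqrt{2s}-2\sqrt{Lk_0\log d}\big)\|z_S\|.
\]
Since $n\ge2(\log d)/\nu$, we have $s/n\to0$ and $4Lk_0(\log d)/n\le2L\eta s\nu$. For small $\eta$, the bracket is thus eventually at least $\rho:=(1-\zeta)\sqrt n$. Moreover $\rho\sqrt\nu\ge(1+\alpha/4)(a+b)$. Conditionally on $X$, Lemma~\ref{lem:near} applies to $X/\rho$ and $\rho\beta$.
\end{proof}

If $\kappa=\infty$, the same conclusion holds with $\eta=(1-\theta)/4$. Indeed, $m\ge\Nc$, so for $k\le\eta s$ concavity gives
\[
\frac m2\log(1+k\nu/4)\ge\frac{kH}{\eta s}\cdot\frac{\log(1+\eta s\nu/4)}{\log(1+s\nu)}\ge3k\log d
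\]
for large $d$. At most $d^{2k}$ competitors have $|S\setminus T|=k$. By \eqref{eq:pair2}, their total contribution is at most $\sum_{k\ge1}(\sqrt2/d)^k=o(1)$.

It remains to treat $k>\eta s$, for any $\kappa$. The number of competitors at distance $k$ is at most
\begin{align}\label{eq:count}
2^s\binom dk\le2^s(d/s)^k\frac{s^k}{k!}\le e^{2s}(d/s)^k.
\end{align}
By concavity, $mJ(k\nu)\ge m(k/s)J(s\nu)\ge(1+\alpha)k\log(d/s)$. Choose $\zeta$ with $(1-\zeta)(1+\alpha)=1+\alpha/2$. By \eqref{eq:pair1}, these competitors contribute at most
\[
\prob\big(\|\epsilon\|^2>(1+\zeta)n\big)+se^{4s}(d/s)^{-\alpha\eta s/2}=o(1).
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lball}}\label{app:lball}
Let $\Sigma=I_d$ and draw $S$ uniformly. An estimator may discard observations, so it suffices to treat $m=\lfloor(1-\alpha)\Nc\rfloor$ and $m=\lfloor(1-\alpha)\Nn\rfloor$.

\paragraph{The term $\Nc$.}
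For a prior on the coefficients and a density $p_0$ on $\R^n$, put $\imath=\log\{p(Y\mid X,S)/p_0(Y)\}$. A change of measure, together with $\binom ds\ge e^H$, gives
\[
\prob(\widehat S=S)\le\prob\big(\imath>(1-\alpha/2)H\big)+e^{-\alpha H/2}.
\]
So it is enough to show that $\imath\le(1-\alpha)H+o_P(H)$.

If $\kappa<\infty$, take $\beta=\sqrt\nu\mathbf1_S$ and $p_0=\N(0,(1+s\nu)I_n)$. Then $\imath$ has mean $\frac n2\log(1+s\nu)\le(1-\alpha)H+O(s)$ and variance $ns\nu/(1+s\nu)=O(H)$. This suffices.

If $\kappa=\infty$, take independent coefficients uniform on $[\sqrt\nu,2\sqrt\nu]$ and $p_0=\N(0,s\nu I_n)$. Extending the integral over the coefficients to $\R^s$ gives
\[
p(Y\mid X,S)\le\nu^{-s/2}\det(X_S^\top X_S)^{-1/2}.
\]
The determinant is a product of independent $\chi^2_i$, $m<i\le n$, so its reciprocal has mean at most $1/s!$. Also $-\log p_0(Y)=\frac n2\log(s\nu)+O_P(n)$. Hence $\imath\le\frac m2\log(s\nu)+O_P(n)$, and here $n=o(H)$.

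\paragraph{The term $\Nn$.}
If $\theta=0$ or $\kappa=\infty$, then $\Nn\le(1+o(1))\Nc$ and the previous part applies with tolerance $\alpha/2$. Otherwise $\nu\to0$, $n\sim(1-\alpha)\Nn$ and $n/\log d\to\infty$.

Take $\beta=\sqrt\nu\mathbf1_S$. The Bayes rule minimizes $\|Y-\sqrt\nu X\mathbf1_T\|^2$. The variables $\gamma_j=\ip{X_j}\epsilon/\|\epsilon\|$ are independent standard Gaussians. Let $i$ minimize them over $S$, and let $j$ maximize them over $S^c$. Then $\gamma_j-\gamma_i=(1+o_P(1))(a+b)$. Also $\|X_i-X_j\|^2=(\gamma_i-\gamma_j)^2+2\chi^2_{n-1}=(2+o_P(1))n$. Exchanging $i$ for $j$ changes the objective by
\[
\nu\|X_i-X_j\|^2-2\sqrt\nu\|\epsilon\|(\gamma_j-\gamma_i)=2\sqrt{n\nu}\,(a+b)\big(\sqrt{1-\alpha}-1+o_P(1)\big).
\]
This is negative with high probability, so the Bayes rule fails.\qed

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}
If $\kappa=\infty$, then $\Nf\sim\Nc$ and Theorem~\ref{thm:lball} suffices. By that theorem and \eqref{eq:Jbounds}, we may therefore assume
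\[
\kappa<\infty,\qquad \Nf/5\le m\le(1-\alpha)\Nf.
\]
Then $n\asymp(\log d)/\nu$ and $s=o(n)$. Use the design \eqref{eq:star} with $\beta=\sqrt\nu\mathbf1_S$. Put $\Delta=(1+\zeta)s\nu$ and $v=v(\Delta)$. Since $s\nu$ is bounded, $v$ is bounded away from zero uniformly in $\zeta\le1$. Fix $\zeta>0$ so small that $\zeta\le v$ and $(1+\zeta)^3(1-\alpha)<1-\alpha/2$.

\paragraph{The design belongs to the class.}
For $z\in\R^d$, put $y=gz_{S^c}$, $\bar y=s^{-1}\sum_jy_j$ and $r=z_S+\bar y\mathbf1$. Then
\[
z^\top\Sigma z=g^2\|r\|^2+(1+\zeta)\|y\|^2,
\]
so $\Sigma\succ0$. Let $z$ be $2s$-sparse, and suppose $z_S$ has $\ell$ zero entries. Then $\|r\|^2\ge\ell\bar y^2$. Also $y$ is $(s+\ell)$-sparse, so $\|y\|^2\ge s^2\bar y^2/(s+\ell)\ge(s-\ell)\bar y^2$. Hence $\sqrt s|\bar y|\le\|r\|+\|y\|$, and
\[
\|z\|^2\le\big(2\|r\|+(1+1/g)\|y\|\big)^2\le\Big(\frac4{g^2}+\frac{(1+1/g)^2}{1+\zeta}\Big)z^\top\Sigma z\le z^\top\Sigma z
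\]
for a large constant $g$. Thus $\Sigma\in\Omega_{d,s}(1)$. The inequality $\sqrt s|\bar y|\le\sqrt2\|y\|$ gives the upper bound in Remark~\ref{rmk:cond}.

\paragraph{A disjoint model fits better.}
For an $s$-set $T\subseteq S^c$, put $W_T=s^{-1/2}\sum_{j\in T}W_j\in\R^n$. Giving each variable of $T$ the coefficient $\sqrt\nu/g$ shows that
\[
R_T\le\|\epsilon-\sqrt\Delta W_T\|^2.
\]
Condition on $\epsilon$, and write $W_j=\gamma_j\epsilon/\|\epsilon\|+W_j^\perp$ with $W_j^\perp\perp\epsilon$. We will select variables first by $\gamma_j$ and then by $W_j^\perp$. Set
\[
\mu=(1+\zeta)(1-v),\qquad t=\mu\sqrt{n/(s\Delta)}.
\]
Since $1-v=v\Delta/(1+v)$, we have $\mu\asymp\Delta$ and $t^2\asymp\log d$. By \eqref{eq:Jforms} and concavity, for large $d$,
\begin{align}\label{eq:budget}
st^2/2+nD(v)\le(1+\zeta)^2nJ(\Delta)\le(1+\zeta)^3nJ(s\nu)\le(1-\alpha/2)H.
\end{align}
The number of $j\notin S$ with $\gamma_j\in[t,t+1]$ is binomial with mean $d\,e^{-t^2/2-o(\log d)}$. By \eqref{eq:budget}, with high probability it is at least $sM$, where $M=\lceil e^{nD(v)/s}\rceil$.

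The corresponding vectors $W_j^\perp$ remain independent standard Gaussians in dimension $n-1$. Lemma~\ref{lem:ball} gives an $s$-set $T$ of these indices with $\|W_T^\perp\|^2\le(v+o_P(1))n$. The component of $\sqrt\Delta W_T$ along $\epsilon$ has length $(1+o(1))\mu\sqrt n$. Therefore
\[
R_T-\|\epsilon\|^2\le n\big(-2\mu+\mu^2+\Delta v+o_P(\Delta)\big).
\]
Using $\Delta v=1-v^2$ and $\zeta\le v$,
\[
-2\mu+\mu^2+\Delta v=-2\zeta v(1-v)+\zeta^2(1-v)^2\le-\zeta v(1-v).
\]
So, with high probability, $\|\epsilon\|^2-R_T$ is at least a constant multiple of $n\Delta\asymp s\log d$. On the other hand, $\|\epsilon\|^2-R_S\sim\chi_s^2$. Hence $R_T<R_S$ with high probability.\qed

\section{Proof of Theorem~\ref{thm:better}}\label{app:better}
Take $\eta$ from Lemma~\ref{lem:nearrandom}. It suffices to construct $\widetilde S\in\Sds$ with $|S\setminus\widetilde S|<\eta s/2$ with high probability. By that lemma, minimizing $R_T$ over $\{T\in\Sds:|T\setminus\widetilde S|<\eta s/2\}$ then returns $S$. We obtain $\widetilde S$ from tests, in the manner of \cite{B06}.

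\paragraph{Separation.}
Here $n/(s\log d)\to\infty$. By Lemma~\ref{lem:gauss}, with high probability $\|Xz\|^2\ge(1-o(1))n\,z^\top\Sigma z$ for all $2s$-sparse $z$. Condition on such an $X$. Let
\[
\mathcal K_T=\{X\gamma:\gamma\in\Theta_{d,s}(\sqrt\nu),\ \supp(\gamma)=T\}.
\]
Suppose $T\cap T'=C$ and $|C|=s-k$. The definition of $\Omega_{d,s}(1)$ and the bound $\Nf\ge8\log(d/s)/\nu$ give
\begin{align}\label{eq:dist}
\operatorname{dist}(\Pi_C^\perp\mathcal K_T,\Pi_C^\perp\mathcal K_{T'})^2\ge(1-o(1))n\nu k\ge(1+\alpha-o(1))\,4k\log(d/s).
\end{align}

\paragraph{Discretization.}
Draw $Z\sim\N(0,I_n)$, and put $Y^0=Y+(\log d)Z$ and $Y^1=Y-Z/\log d$. These are independent given $X$; see \cite{RY23} for this device.

Consider $C\subset T\in\Sds$ with $k=s-|C|\ge\eta s/2$. Fix a unit cubic lattice in the $k$-dimensional space $\Pi_C^\perp\spn X_T$. Let $\mathcal G(C,T)$ consist of the lattice points within $\sqrt s$ of $\Pi_C^\perp\mathcal K_T$ and within $\sqrt s\log^2d$ of the projection of $Y^0$ onto that space. A volume bound gives $|\mathcal G(C,T)|\le e^{o(H)}$.

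We have $\|\Pi_S(Y^0-X\beta)\|=O_P(\sqrt s\log d)$. So with high probability, for all these $C\subset S$, the set $\mathcal G(C,S)$ contains every vertex of a lattice cell containing $\Pi_C^\perp X\beta$. Condition on such a $Y^0$.

\paragraph{The tests.}
There is a family $\mathcal U$ of subsets of $[d]$ such that any disjoint $A,B$ of size at most $s$ satisfy $A\subseteq U$ and $B\subseteq U^c$ for some $U\in\mathcal U$. By a union bound, $\lceil2s4^s\log(d+1)\rceil=e^{o(H)}$ uniformly random subsets have this property with positive probability.

For each $C$ with $k=s-|C|\ge\eta s/2$ and each $U\in\mathcal U$, use $\Pi_C^\perp Y^1$ to test between the sets of means
\[
\bigcup_{T\supset C:\,T\setminus C\subseteq U}\mathcal G(C,T)\qquad\text{and}\qquad\bigcup_{T\supset C:\,T\setminus C\subseteq U^c}\mathcal G(C,T).
\]
If one set is empty, decide for the other, and if both are empty, decide arbitrarily. The test eliminates every $T$ indexing the rejected side.

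By \eqref{eq:count}, each set has at most $(d/s)^{(1+o(1))k}$ points. By \eqref{eq:dist}, their squared distance is at least $(1+\alpha-o(1))4k\log(d/s)$. The noise variance is $1+o(1)$. Lemma~\ref{lem:test} with $\lambda=1/(1+\alpha/2)$ gives a test with error at most $e^{-c_0H}$ at each of these means, for a constant $c_0>0$.

The true mean $\mu=\Pi_C^\perp X\beta$ need not be a lattice point. Round it to a random vertex $V$ of its cell, with $\E V=\mu$ and $\E\|V-\mu\|^2\le s/4$. By Jensen's inequality, the Gaussian densities satisfy $p_\mu\le e^{s/8}\E p_V$. The set $S$ takes part in at most $2^s|\mathcal U|$ tests, so it is eliminated with probability at most $e^{-c_0H+o(H)}$.

If $S$ survives, every $T$ with $|S\setminus T|\ge\eta s/2$ is eliminated by a test with $C=S\cap T$. Take $\widetilde S$ to be any survivor, or an arbitrary set if there is none.\qed

\section{Auxiliary lemmas}
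We use two standard Gaussian bounds; see \cite{DS01}.

\begin{lemma}\label{lem:gauss}
Let $t\ge0$. If $F$ is a $1$-Lipschitz function of a standard Gaussian vector, then $\prob(F-\E F\ge t)$ and $\prob(F-\E F\le-t)$ are at most $e^{-t^2/2}$. For $p\le n$, the smallest singular value of an $n\times p$ standard Gaussian matrix is at least $\sqrt n-\sqrt p-t$ with probability at least $1-e^{-t^2/2}$.
\end{lemma}

\begin{lemma}\label{lem:ball}
Take $sM$ independent vectors $W_j\sim\N(0,I_n)$, and write $W_I=|I|^{-1/2}\sum_{j\in I}W_j$. Suppose $n/s\to\infty$, $v\in(0,1]$ and $s\log M\ge nD(v)$. Then $\min_{|T|=s}\|W_T\|^2\le(v+o_P(1))n$.
\end{lemma}
\begin{proof}
Split the vectors into $s$ groups of size $M$, and let $T$ range over sets with one index from each group. Let $P_T$ be the centered Gaussian law of $(W_j)_{j\in T}$ with covariance $(I_s-\frac{1-v}s\mathbf1\mathbf1^\top)\otimes I_n$. For nonempty $I\subseteq T$, put $v_I=1-(1-v)|I|/s$. Under $P_T$ we have $W_I\sim\N(0,v_II_n)$. The marginal on $I$ has density
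\[
\ell_I=v_I^{-n/2}\exp\big(-\tfrac12(v_I^{-1}-1)\|W_I\|^2\big)
\]
with respect to the original law. Set $\ell_\emptyset=1$.

Fix $\zeta\in(0,1)$. Let $\mathcal E_T$ be the event that $|\|W_I\|^2/(nv_I)-1|\le\zeta$ for all nonempty $I\subseteq T$. Since $s=o(n)$, a union bound gives $P_T(\mathcal E_T)\to1$. On $\mathcal E_T$, convexity of $D$ gives
\[
\log\ell_I\le nD(v_I)+\zeta n/2\le(|I|/s)nD(v)+\zeta n/2\le|I|\log M+\zeta n/2.
\]
Let $Z=M^{-s}\sum_T\ell_T\mathbf1_{\mathcal E_T}$, so that $\E Z\to1$. The conditional mean of $\ell_{T'}$ given $(W_j)_{j\in T}$ is $\ell_{T\cap T'}$. At most a fraction $M^{-|I|}$ of the sets $T'$ have $T\cap T'=I$. Hence, for any fixed $T$,
\[
\E Z^2\le\sum_{I\subseteq T}M^{-|I|}\E[\ell_T\mathbf1_{\mathcal E_T}\ell_I]\le2^se^{\zeta n/2}.
\]
So eventually $\prob(Z>0)\ge(\E Z)^2/\E Z^2\ge e^{-\zeta n}$.

The function $F=\min_T\|W_T\|$ is $1$-Lipschitz, and $F\le\sqrt{(1+\zeta)vn}$ when $Z>0$. Lemma~\ref{lem:gauss} gives $\E F\le\sqrt{(1+\zeta)vn}+\sqrt{2\zeta n}$ and $F=\E F+O_P(1)$. Since $\zeta$ is arbitrary, the claim follows.
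\end{proof}

The last lemma combines Gallager's tilting \cite{G65} with a computation of the kind used in stochastic localization \cite{E13}.

\begin{lemma}\label{lem:test}
Let $\mathcal A_1,\mathcal A_2\subset\R^n$ have at most $M$ points each and be at distance at least $\rho>0$. Let $\lambda\in[1/2,1)$. From one observation of $\N(\mu,I_n)$, one can test $\mu\in\mathcal A_1$ against $\mu\in\mathcal A_2$ with maximal error at most
\[
\exp\Big(-(1-\lambda)\Big(\frac{\rho^2}4-\frac{\log M}\lambda\Big)\Big).
\]
\end{lemma}
\begin{proof}
By the minimax theorem, it suffices to bound the Bayes error under each prior $\pi$ that charges both sets. This error is at most $\int\sqrt{f_1f_2}$, where $f_i=\sum_{\mu\in\mathcal A_i}\pi_\mu p_\mu$. Let $B_t$ be a standard Brownian motion in $\R^n$, and put
\[
F_i(t)=\sum_{\mu\in\mathcal A_i}\big(\pi_\mu e^{\ip\mu{B_t}-t\|\mu\|^2/2}\big)^\lambda,\qquad\Phi_t=\big(F_1(t)F_2(t)\big)^{1/(2\lambda)}.
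\]
Since $\lambda\le1$, we have $\int\sqrt{f_1f_2}\le\E\Phi_1$ and $\Phi_0\le M^{(1-\lambda)/\lambda}$.

Let $m_i$ and $V_i$ be the mean and total variance of the distribution on $\mathcal A_i$ proportional to the summands of $F_i(t)$. It\^o's formula gives
\begin{align*}
\lambda^{-1}\,d\log F_i&=\ip{m_i}{dB_t}-\tfrac12\big(\|m_i\|^2+(1-\lambda)V_i\big)dt,\\
d\Phi_t/\Phi_t&=\tfrac12\ip{m_1+m_2}{dB_t}-\Big(\tfrac18\|m_1-m_2\|^2+\tfrac{1-\lambda}4(V_1+V_2)\Big)dt.
\end{align*}
The mean squared distance between independent draws from the two distributions is $\|m_1-m_2\|^2+V_1+V_2$, and it is at least $\rho^2$. As $\lambda\ge1/2$, the last bracket is at least $(1-\lambda)\rho^2/4$. So $e^{(1-\lambda)\rho^2t/4}\Phi_t$ is a nonnegative supermartingale, which proves the bound.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{B06} L. Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2006.
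\bibitem{BNST18} C. Butucea, M. Ndaoud, N. Stepanova and A. Tsybakov. Variable selection with Hamming loss. \emph{Ann. Statist.}, 2018.
\bibitem{DS01} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces I}, 2001.
\bibitem{E13} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 2013.
\bibitem{FRG09} A. Fletcher, S. Rangan and V. Goyal. Necessary and sufficient conditions for sparsity pattern recovery. \emph{IEEE Trans. Inform. Theory}, 2009.
\bibitem{F90} A. Frieze. On the independence number of random graphs. \emph{Discrete Math.}, 1990.
\bibitem{G65} R. Gallager. A simple derivation of the coding theorem and some applications. \emph{IEEE Trans. Inform. Theory}, 1965.
\bibitem{GZ17} D. Gamarnik and I. Zadik. High dimensional regression with binary coefficients: estimating squared error and a phase transition. \emph{COLT}, 2017.
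\bibitem{GA25} M. Gao and B. Aragam. Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.
\bibitem{GTA23} M. Gao, W. M. Tai and B. Aragam. KL-BSS: Rethinking optimality for neighbourhood selection in structural equation models. arXiv:2306.02244.
\bibitem{GJWY12} C. Genovese, J. Jin, L. Wasserman and Z. Yao. A comparison of the lasso and marginal regression. \emph{J. Mach. Learn. Res.}, 2012.
\bibitem{GZF20} Y. Guo, Z. Zhu and J. Fan. Best subset selection is robust against design dependence. arXiv:2007.01478.
\bibitem{JJ12} P. Ji and J. Jin. UPS delivers optimal phase diagram in high-dimensional variable selection. \emph{Ann. Statist.}, 2012.
\bibitem{KW82} D. Kleitman and K. Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.}, 1982.
\bibitem{NT20} M. Ndaoud and A. Tsybakov. Optimal variable selection and adaptive noisy compressed sensing. \emph{IEEE Trans. Inform. Theory}, 2020.
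\bibitem{P81} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{R11} K. Rahnama Rad. Nearly sharp sufficient conditions on exact sparsity pattern recovery. \emph{IEEE Trans. Inform. Theory}, 2011.
\bibitem{RY23} D. G. Rasines and G. A. Young. Splitting strategies for post-selection inference. \emph{Biometrika}, 2023.
\bibitem{RXZ19} G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. \emph{COLT}, 2019.
\bibitem{RTZ22} S. Roy, A. Tewari and Z. Zhu. High-dimensional variable selection with heterogeneous signals: a precise asymptotic perspective. arXiv:2201.01508.
\bibitem{RTZ23} S. Roy, A. Tewari and Z. Zhu. Understanding best subset selection: a tale of two c(omplex)ities. arXiv:2301.06259.
\bibitem{SC17} J. Scarlett and V. Cevher. Limits on support recovery with probabilistic models: an information-theoretic framework. \emph{IEEE Trans. Inform. Theory}, 2017.
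\bibitem{W09} M. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Trans. Inform. Theory}, 2009.
\bibitem{WWR10} W. Wang, M. Wainwright and K. Ramchandran. Information-theoretic limits on sparse signal recovery: dense versus sparse measurement matrices. \emph{IEEE Trans. Inform. Theory}, 2010.
\end{thebibliography}
\end{document}
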